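# The Evaluation Complexity of Private Second-Order Solutions for Smooth Nonconvex ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of individual losses, with their gradients and Hessians, are needed to privately find a point where the Hessian of an empirical risk has no eigenvalue below $-\epsilon_H$. Up to logarithmic factors, the answer is $\epsilon_H^{-3}\min\{\sqrt{d/\rho},\,d\}$ under $\rho$-zCDP and $d\,\epsilon_H^{-3}$ under pure differential privacy. The lower bound uses bounded losses and assumes privacy of the final output only.

## 1 Introduction

Differential privacy costs computation as well as data, since a private optimization step must average over many records to tolerate its noise. We ask whether this cost must be paid at every step when the goal is to avoid saddle points. An algorithm that keeps its iterates secret might hope to pay it only once.

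**Definition 1.1 (ERM).** A dataset is a list $D=(\ell_1,\dots,\ell_n)$ of loss functions on $\mathbb R^d$. Its empirical risk is $f=\frac1n\sum_i\ell_i$.

**Definition 1.2 ($(\epsilon_g,\epsilon_H)$-2S).** A point $w$ is an $(\epsilon_g,\epsilon_H)$-2S if $\|\nabla f(w)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(w))\ge-\epsilon_H$.

We concentrate on the range $\epsilon_g\ge\epsilon_H$, including $\epsilon_g=\infty$, where curvature is the expensive requirement. In this range the $\rho$-zCDP method of Gao and Wright [11] takes $O(\epsilon_H^{-3})$ iterations and has a stated sample size of $\tilde O(\sqrt{d/\rho}\,\epsilon_H^{-7/2})$. Each iteration reads the whole dataset, which gives $\tilde O(\sqrt{d/\rho}\,\epsilon_H^{-13/2})$ evaluations. They propose line search, mini-batching and a two-phase strategy to reduce the work. We find the limit of all such improvements.

Later work lowered the sample size for an $(\alpha,\sqrt\alpha)$-2S [10, 16]. Liu and Talwar [15] give a single-pass method for population risk whose cost, written in terms of $\epsilon_H$, scales as $\sqrt d\,\epsilon_H^{-4}+\epsilon_H^{-6}$. The lower bound of Arora et al. [2] concerns sample size and the gradient condition. Without privacy, $\tilde\Theta(\epsilon_H^{-3})$ evaluations are optimal in our range when $d$ is polynomially large [8]; see also [1].

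The closest private lower bounds are those of Menart and Nikolov [17] for convex problems with excess risk $\alpha$. For nonsmooth losses they assume that the oracle's answers are private. For smooth losses they allow any private algorithm, and the dimension-dependent term is $\sqrt d/\alpha$, the cost of one private mean estimate. Other conflicts between privacy and query complexity appear in [4, 20].

Our contributions are the following.

- **A lower bound for all algorithms.** Every $\rho$-zCDP algorithm needs $\tilde\Omega(\epsilon_H^{-3}\min\{\sqrt{d/\rho},d\})$ evaluations, and every purely private one needs $\tilde\Omega(d\,\epsilon_H^{-3})$. Thus the price of privacy multiplies the iteration count. The bound needs no gradient condition, uses globally bounded losses as assumed in [11], and holds from polylogarithmic dimension upward.
- **A matching algorithm.** An $(\epsilon_H,\epsilon_H)$-2S can be found under $\rho$-zCDP with $\tilde O(\sqrt{d/\rho}\,\epsilon_H^{-3})$ samples and as many evaluations. A variant matches the lower bound for pure privacy and for $\rho<1/d$.
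- **The best exponents.** The work exponent $13/2$ above can be reduced to $3$ and no further. The sample exponent $7/2$ can also be reduced to $3$, which is optimal among algorithms that make $\tilde O(n)$ evaluations.

Section 2 describes the model. Section 3 constructs the hard losses and proves the lower bound. Section 4 gives the algorithm. Standard facts and the proofs of three lemmas are in the appendices.

## 2 Preliminaries

Appendix A reviews the privacy notions we use. We adopt the assumptions of [11] with all constants set to one. Other fixed values change only constant factors.

**Assumption 2.1.** Every loss satisfies $0\le\ell\le1$, $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|\le1$ on $\mathbb R^d$, and $\nabla^2\ell$ is $1$-Lipschitz.

Norms are Euclidean norms and the induced operator norms. An algorithm accesses the data through *evaluations*: it chooses $(i,w)$ and receives $\ell_i(w)$, $\nabla\ell_i(w)$ and $\nabla^2\ell_i(w)$ exactly. It may be adaptive, randomized and computationally unbounded. Only its output has to be private, and only on datasets satisfying Assumption 2.1. Neighboring datasets differ in one loss.

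We take $\epsilon_H,\rho,\varepsilon\in(0,1]$. Tildes hide powers of $\log(nd/(\rho\epsilon_H))$.

## 3 Hard Losses and their Properties

**Theorem 3.1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $L=2+\log(d/\epsilon_H)$ and assume $\min\{d,1/\epsilon_H\}\ge L^C$. Suppose that on every dataset of size $n$, with probability at least $1/2$, an algorithm stops within $Q$ evaluations and returns $w$ with $\lambda_{\min}(\nabla^2f(w))\ge-\epsilon_H$. If the algorithm is $\rho$-zCDP, then
$$Q\ \ge\ \frac{1}{L^C\epsilon_H^3}\min\Big\{\sqrt{\frac d\rho},\ \frac{d}{\log(n+1)}\Big\}.$$
If it is $\varepsilon$-DP, then $Q\ge d/(L^C\epsilon_H^3\log(n+1))$.

The hard loss is a chain of about $\epsilon_H^{-3}$ links, each pointing to the next. A fast algorithm crosses some link after consulting few records. We cut that link and hide exponentially many continuations of the chain in every record. By restoring the link in a few records, we can then steer the output to any chosen continuation, which violates privacy.

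Gated chains come from Carmon et al. [7]. The last step is a packing argument [14, 6], and Talwar [20] also uses group privacy to bound oracle calls. The difficulty here is to fit all the continuations into one bounded smooth function. The gates in [7] are half-spaces, and these overlap too much when nothing confines $w$.

### 3.1 Peak Functions

We replace linear coordinates by functions that have no approximate local maxima below a fixed height, and whose high regions barely overlap.

**Lemma 3.2.** Let $k$ be sufficiently large, $R=144000\log k$ and $N=\lfloor e^{k/(640R)}\rfloor$. There are $N$ smooth periodic functions $\psi:\mathbb R^k\to\mathbb R$ such that at every $y\in\mathbb R^k$:

(a) each satisfies $\|\nabla^q\psi(y)\|\le R$ for $q=0,1,2,3$;

(b) at most $R^2$ of them satisfy $\psi(y)\ge1$;

(c) if $\psi(y)\le3$, then $\nabla^2\psi(y)$ has at least two eigenvalues that are at least $1$.

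The functions are independent Gaussian fields. Property (c) holds everywhere because an atypical Hessian has probability $e^{-\Omega(k^2)}$, which survives a union bound over space. This idea is used for spin glasses by Subag [19].

### 3.2 A Long Chain on Few Blocks

By (b), a block of $k$ variables can keep only a few functions high at once, so a long chain must reuse its blocks. We do this with a doubling recursion in the spirit of the Klee–Minty cube.

Fix smooth nondecreasing functions $\sigma:\mathbb R\to[0,1]$ and $\tau:\mathbb R\to[0,2]$ such that

- $\sigma=0$ on $(-\infty,2]$ and $\sigma=1$ on $[3,\infty)$;
- $\tau=0$ on $(-\infty,1]$, $\tau'\ge1$ on $[2,3]$, and $\tau$ is constant on $[4,\infty)$.

We define $F_j$ on $P_j=3\cdot2^j-2$ ordered coordinates. Let $F_0(x)=-(x+R)$. For $j\ge1$, write $x=(y,a,z,a')$ with $y,z\in\mathbb R^{P_{j-1}}$ and $a,a'\in\mathbb R$. Let $y_*$ and $z_*$ be the last coordinates of $y$ and $z$. With $D_j=(5j+4)2^{j-1}R$, set
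$$
\begin{aligned}
U&=F_{j-1}(y)-2^j\sigma(y_*)(a+R),\\
V&=F_{j-1}(z)-2^j\sigma(z_*)(a'+R),\\
F_j(x)&=(1-\sigma(a))\,U+\sigma(a)\,(V-D_j)-2^j\tau(a).
\end{aligned}\tag{1}
$$
Finishing the chain on $y$ pulls $a$ upward, which switches off $y$ and switches on $z$. Finishing $z$ then pulls $a'$ upward.

Each coordinate $s$ has a *level* $j(s)$ and a *block*. The coordinate of $F_0$ has level $0$ and forms one block. In (1), $a$ and $a'$ have level $j$ and each forms a new block. The coordinates of $y$ and $z$ keep their levels and blocks from $F_{j-1}$, so the two copies share blocks. Thus $F_J$ has $2J+1$ blocks.

**Lemma 3.3.** Let $J\ge1$, $F=F_J$ and $P=P_J$. The following hold on $[-R,R]^P$.

(a) We have $F=G+\sum_{s=1}^Pp_s$, where $p_s(x)=-2^{j(s)}(x_s+R)W_s(x)$. The functions $G$ and $W_s$ are polynomials in the quantities $\sigma(x_i)$ and $\tau(x_i)$. For $s\ge2$, $W_s$ has the factor $\sigma(x_{s-1})$.

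(b) The values of $F$ and of each $p_s$ are $O(JR2^J)$. Their partial derivatives of orders one to three are $O(JR2^i)$, where $i$ is the lowest level of a differentiated coordinate.

(c) If $x_P\le3$, there is a coordinate $s$ with $x_s\le3$ and $\partial_sF(x)\le-2^{j(s)}$, such that near $x$ the function $F$ depends on no other coordinate in the block of $s$.

We call $p_s$ the $s$-th *link*.

### 3.3 The Losses

For a small absolute constant $c$, fixed below, put
$$\eta=cL^{-17},\qquad J=\Big\lfloor3\log_2\frac{\eta}{2\epsilon_H}\Big\rfloor,\qquad k=\Big\lfloor\frac d{2J+1}\Big\rfloor,\qquad r_j=2^{(j-J)/3}.$$
Take $R$ and $N$ from Lemma 3.2, and let $\mu=(2J+1)R^2$ and $m=\lfloor N^{1/4}\rfloor$. For large $C$, the hypothesis of Theorem 3.1 makes $k$ large and gives
$$1\le J\le5L,\qquad R=O(L),\qquad\mu=O(L^3),\qquad\log m=\Omega(d/L^2).$$
We may assume $Q\le2d\epsilon_H^{-3}$, since otherwise the theorem holds. Then $P$ and $Q$ are $e^{O(L)}$, so
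$$m\ge\max\{16P,\ 16\mu Q,\ (16\mu)^2\}.\tag{2}$$

Assign $k$ separate coordinates of $w\in\mathbb R^d$ to each block, and write $w^{[s]}$ for those assigned to the block of $s$. Label $Pm^3\le N$ of the peak functions as $\psi_{s,u}$, with $s\in[P]$ and $u\in[m^3]$.

Call the pair $(s,u)$ *active* at $w$ if $\psi_{s,u}(w^{[s]}/r_{j(s)})\ge1$. Coordinates in one block have the same level, so by Lemma 3.2(b) at most $\mu$ pairs are active at any point.

A *key* is a vector $v\in[m^3]^P$. For a function $\Phi$ on $\mathbb R^P$, define
$$x^v_s(w)=\psi_{s,v_s}(w^{[s]}/r_{j(s)}),\qquad[\Phi]_v(w)=\eta2^{-J}\Phi(x^v(w)).$$
The hard loss with key $v$ is
$$\ell_v=\tfrac12+[F]_v.$$
We also need the part of the chain before link $t$, namely $F^{<t}(x)=(F-p_t)(x_1,\dots,x_{t-1},0,\dots,0)$.

**Lemma 3.4.** For sufficiently small $c$, the following hold for all $v$ and $t$.

(a) For $\Phi\in\{F,p_t,F^{<t}\}$, the function $[\Phi]_v$ and its first three derivatives have norm at most $1/(10\mu)$. In particular, $\ell_v$ satisfies Assumption 2.1.

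(b) If $\lambda_{\min}(\nabla^2\ell_v(w))\ge-\epsilon_H$, then $(P,v_P)$ is active at $w$.

*Proof.* (a) Let $x=x^v(w)$. By Lemma 3.3(a), $\Phi$ can depend locally on $x_s$ only if $s=1$, $x_s\ge1$ or $x_{s-1}\ge1$. There are at most $2\mu+1$ such coordinates. Hence the chain rule for a derivative of $\Phi\circ x^v$ of order at most three has $O(\mu^3)$ nonzero terms.

A term whose lowest level is $i$ has norm
$$O(JR2^i)\cdot R^3r_i^{-3}=O(JR^42^J).$$
The value of $\Phi$ obeys the same bound. All the norms in question are therefore $O(\eta\mu^3JR^4)=O(cL^{-3})$, which proves (a).

(b) Suppose $x_P\le3$. Take $s$ from Lemma 3.3(c), and let $j=j(s)$ and $\psi=\psi_{s,v_s}$. By Lemma 3.2(c), there is a unit vector $e\in\mathbb R^k$ with $e^\top\nabla\psi=0$ and $e^\top\nabla^2\psi\,e\ge1$ at $w^{[s]}/r_j$. Locally, moving $w^{[s]}$ affects $F$ only through $x_s$. Therefore
$$e^\top\nabla^2\ell_v(w)\,e=\eta2^{-J}\,\partial_sF(x)\,\frac{e^\top\nabla^2\psi\,e}{r_j^2}\le-\eta r_j\le-\eta2^{-J/3}\le-2\epsilon_H .$$
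So the hypothesis of (b) forces $x_P>3$. ∎

### 3.4 Proof of the Lower Bound

*Proof of Theorem 3.1.* Let $\mathcal A$ be the algorithm.

**Step 1: a link that is seldom checked.** Run $\mathcal A$ on $n$ copies of $\ell_v$, with $v$ uniformly random. For $2\le t\le P$, let $S_t$ be the set of records that are evaluated, among the first $Q$ evaluations, at a point where $(t-1,v_{t-1})$ is active. Since $\sum_t|S_t|\le\mu Q$, we can fix $t$ with $\mathbb E|S_t|\le\mu Q/(P-1)$. Put
$$K=\lfloor8\mu Q/(P-1)\rfloor .$$
Markov's inequality gives $\Pr(|S_t|>K)\le1/8$.

**Step 2: hiding $m$ continuations.** Draw keys $v^1,\dots,v^m$ that share uniformly random entries in positions $s<t$ and have independent uniform entries in positions $s\ge t$. Call them *separated* if for each $s\ge t$ the entries $v_s^1,\dots,v_s^m$ are distinct. By (2), this fails with probability at most $Pm^2/m^3\le1/16$.

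The function $[F^{<t}]_{v^r}$ is the same for all $r$. Define
$$\bar\ell=\tfrac12+[F^{<t}]_{v^1}+\sum_{r=1}^m[F-p_t-F^{<t}]_{v^r},\qquad\bar\ell_r=\bar\ell+[p_t]_{v^r}.$$
Say that $w$ *touches* $r$ if $(s,v^r_s)$ is active at $w$ for some $s\ge t$. By Lemma 3.3(a), the $r$-th summand vanishes near any point that does not touch $r$.

For separated keys, a point touches at most $\mu$ indices. By Lemma 3.4(a), the functions $\bar\ell-\frac12$ and $\bar\ell_r-\frac12$ and their first three derivatives are then bounded by $(3\mu+2)/(10\mu)\le\frac12$. So $\bar\ell$ and $\bar\ell_r$ satisfy Assumption 2.1.

Let $\bar D$ consist of $n$ copies of $\bar\ell$. For $S\subseteq[n]$, form $D_{r,S}$ by replacing the records in $S$ with $\bar\ell_r$. Let $E_r$ be the set of points where $(P,v^r_P)$ is active.

**Step 3: the algorithm does not see the change.** Fix $r$, and run $\mathcal A$ on $n$ copies of $\ell_{v^r}$. This run is independent of the other keys' entries in positions $s\ge t$. Its first $Q$ evaluations activate at most $\mu Q$ pairs. They therefore touch some $r'\ne r$ with probability at most $\mu Qm/m^3\le1/16$.

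With probability at least $\frac12-\frac18-\frac1{16}-\frac1{16}=\frac14$, all of the following occur:

- the run succeeds within $Q$ evaluations;
- $|S_t|\le K$;
- the keys are separated;
- no evaluation touches any $r'\ne r$.

On this event, $\bar\ell_r=\ell_{v^r}$ near every evaluation point. Records outside $S_t$ are evaluated only where $x^{v^r}_{t-1}<1$. Near such a point the link $p_t$ vanishes, so $\bar\ell=\ell_{v^r}$ there too.

Hence, with the same random bits, $\mathcal A$ has an identical run on $D_{r,S_t}$. By Lemma 3.4(b) its output lies in $E_r$. Taking a union bound over the values of $S_t$ and averaging over $r$, we find a fixed choice of separated keys for which
$$\frac1m\sum_{r=1}^m\ \sum_{|S|\le K}\Pr[\mathcal A(D_{r,S})\in E_r]\ \ge\ \frac14.\tag{3}$$

**Step 4: privacy.** Let $q_r=\Pr[\mathcal A(\bar D)\in E_r]$. Each point lies in at most $\mu$ of the sets $E_r$, so $\sum_rq_r\le\mu$. The datasets $D_{r,S}$ and $\bar D$ differ in at most $K$ records. By Proposition A.1, each probability in (3) is at most $e^{\rho K^2}\sqrt{q_r}$.

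There are at most $(n+1)^K$ sets $S$. Jensen's inequality now gives
$$\tfrac14\le(n+1)^Ke^{\rho K^2}\sqrt{\mu/m}.$$
By (2), this implies
$$\rho K^2+K\log(n+1)\ \ge\ \tfrac14\log m=\Omega(d/L^2).\tag{4}$$
Thus $K=\Omega\big(L^{-2}\min\{\sqrt{d/\rho},\,d/\log(n+1)\}\big)$. Finally, $Q\ge K(P-1)/(8\mu)$ and $P-1\ge2^J=\Omega(\eta^3\epsilon_H^{-3})$, which proves the first claim.

Under $\varepsilon$-DP, the same argument gives (4) with $\varepsilon K$ in place of $\rho K^2$. This proves the second claim. ∎

**Remark 3.5.** The losses in Step 3 agree on neighborhoods of the evaluation points. The theorem therefore remains true if an evaluation returns derivatives of every order.

## 4 A Matching Algorithm and its Properties

As in [11], the algorithm takes a gradient step when the noisy gradient is large and otherwise looks for negative curvature. It differs in two ways. First, it gives curvature steps random signs and tracks derivatives with dyadic batches of differences, as in the nonprivate method of Chen et al. [8]. Second, it never releases a Hessian.

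The notation of Section 3 is no longer in use. Choose $h=2^{-J}$ with $\epsilon_H/16<h\le\epsilon_H/8$. For a large absolute constant $C$, set
$$\iota=\Big\lceil C\Big(2+\log\frac d{\rho\epsilon_H}\Big)\Big\rceil,\qquad\beta=\iota^2d,\qquad b=\big\lceil\iota^6\sqrt{d/\rho}\,\big\rceil,\qquad n_0=41(J+1)\,b\,h^{-3}.$$
To *abort* means to stop the whole computation and return $0$.

### 4.1 Negative Curvature Directions

The following routine is a shifted and inverted form of the noisy power method [13]. Each step is a regularized exponential mechanism [12].

**Algorithm 1 (Private direction).** The input is a symmetric matrix $\hat H$.

1. Set $A=\frac4h\big(\hat H-\lambda_{\min}(\hat H)I\big)$ and $p_0=0$.
2. For $s=1,\dots,3\iota$, sample $p_s$ from the ball $\{\|p\|\le3\}$ with density proportional to
$$\exp\Big(-\frac\beta2\big(p^\top Ap+\|p-2p_{s-1}\|^2\big)\Big).$$
If $\|p_s\|\ge1$, return $p_s/\|p_s\|$.
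3. Abort.

**Lemma 4.1.** (a) For two inputs at distance at most $\Delta$, the laws of the sequence $(p_s)$ have Rényi divergence of order $\alpha$ at most $864\,\alpha\iota\beta\Delta^2/h^2$.

(b) With probability at least $1-7\iota e^{-\iota}$, Algorithm 1 returns a unit vector $p$ with $p^\top\hat Hp\le\lambda_{\min}(\hat H)+h$.

### 4.2 Mini-Batch Algorithm

For each level $j=0,\dots,J$, the algorithm stores a point $y_j$, a vector $g_j$ and a matrix $H_j$. It takes its batches from a list of record indices drawn in advance. To *refresh* level $j$, it does the following.

- Set $y_j=w$. Abort if $j<J$ and $\|y_j-y_{j+1}\|>\iota2^jh$.
- Take the next $4^jb$ indices $i$ from the list.
- Let $g_j$ and $H_j$ be the averages of $\nabla\ell_i(y_j)-\nabla\ell_i(y_{j+1})$ and $\nabla^2\ell_i(y_j)-\nabla^2\ell_i(y_{j+1})$ over these indices. For $j=J$, omit the subtracted terms.

Simultaneous refreshes are done from the highest level down. Write $\hat g=\sum_jg_j$ and $\hat H=\sum_jH_j$.

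**Algorithm 2 (Private second-order solution).**

1. Draw a list of $n_0$ independent uniform indices from $[n]$. Abort if some index occurs more than $\iota$ times.
2. Set $w=0$ and $k_g=k_H=0$, and refresh all levels.
3. While $h^2k_g+h^3k_H<20$:
   - Set $\tilde g=\hat g+\mathcal N(0,h^2I/\beta)$.
   - If $\|\tilde g\|>4h$, set $w\leftarrow w-h\tilde g/\|\tilde g\|$, increase $k_g$ by one, and refresh every level $j$ with $2^j\mid k_g$.
   - Otherwise set $\tilde\lambda=\lambda_{\min}(\hat H)+\mathcal N(0,h^2/\beta)$.
     - If $\tilde\lambda\ge-6h$, return $w$.
     - If not, obtain $p$ from Algorithm 1 and set $w\leftarrow w\pm hp$ with a uniformly random sign. Increase $k_H$ by one, and refresh every level $j$ with $4^j\mid k_H$.
4. Abort.

We always have $k_g\le20h^{-2}$ and $k_H\le20h^{-3}$. Level $j$ is therefore refreshed at most
$$1+20h^{-2}2^{-j}+20h^{-3}4^{-j}\le41h^{-3}4^{-j}$$
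times. So the list is long enough, and there are at most $2n_0$ evaluations.

**Theorem 4.2.** Algorithm 2 is $\rho$-zCDP.

*Proof.* Regard the index list, the signs, and all values of $\tilde g$, $\tilde\lambda$ and $p_s$ as released. They determine the iterates and the batches. Fix neighboring datasets. The differing record occupies at most $\iota$ positions of the list.

Every summand in a level-$j$ batch has norm at most $\iota2^jh$. One position in such a batch therefore changes $\hat g$ and $\hat H$ by at most $2\iota h2^{-j}/b$. It does so for at most $2^j+4^j\le2\cdot4^j$ iterations.

Let $\Delta_k$ be the sum of these bounds over the record's positions in use at iteration $k$. It is determined by earlier releases. The triangle inequality gives, on every run,
$$\sum_k\Delta_k^2\le\big(\iota\cdot2\sqrt2\,\iota h/b\big)^2=8\iota^4h^2/b^2 .$$

By the Gaussian mechanism and Lemma 4.1(a), iteration $k$ has conditional Rényi divergence at most $1000\,\alpha\iota\beta\Delta_k^2/h^2$. Proposition A.2 bounds the total by $8000\,\alpha\iota^7d/b^2\le\alpha\rho$. ∎

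**Theorem 4.3.** If $n\ge n_0$, Algorithm 2 returns an $(\epsilon_H,\epsilon_H)$-2S with probability at least $0.9$. It uses at most $2n_0=\tilde O(\sqrt{d/\rho}\,\epsilon_H^{-3})$ evaluations.

*Proof.* Step 1 aborts with probability at most $\binom{n_0}{\iota+1}n^{-\iota}\le n_0/(\iota+1)!\le0.01$. We analyze the algorithm without this test, so that each batch is independent of the past.

*Distances.* Since level $j+1$ was last refreshed, there have been fewer than $2^{j+1}$ gradient steps and fewer than $4^{j+1}$ curvature steps. The curvature steps are martingale differences of norm $h$. By the Hilbert-space Azuma inequality [18], their sum over a fixed window of at most $4^{j+1}$ steps exceeds $(\iota-2)2^jh$ in norm with probability at most $2e^{-(\iota-2)^2/8}$. If no window does so, no refresh aborts.

*Estimates.* By the matrix Hoeffding inequality [21], a new pair $g_j,H_j$ is within
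$$O\big(\iota2^jh\sqrt{\iota/(4^jb)}\big)=O(h\iota^{-3/2})$$
of its conditional mean, except with probability $O(de^{-\iota})$. Whenever a level is refreshed, so are all lower levels, and $y_0=w$ at the start of each iteration. The means therefore telescope to $\nabla f(w)$ and $\nabla^2f(w)$. As $J+1\le\iota$, both $\hat g$ and $\hat H$ have error at most $h/2$. Each Gaussian perturbation has norm at most $h/2$, except with probability $e^{-\iota}$.

These exceptional events and the failures of Algorithm 1 number at most $O(\iota h^{-6})$. For large $C$, their total probability is at most $0.01$.

*Descent.* Consider the iterations before the first exceptional event. A returned point has $\|\nabla f\|\le5h$ and $\lambda_{\min}(\nabla^2f)\ge-8h$, as required. A gradient step decreases $f$ by at least $3h^2-h^2/2\ge h^2$.

At a curvature step, $\lambda_{\min}(\hat H)<-5h$, so $p^\top\nabla^2f(w)\,p\le-3h$. Averaged over the sign, the step decreases $f$ by at least $\frac32h^3-\frac16h^3\ge h^3$.

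Since $0\le f\le1$, the expectation of $h^2k_g+h^3k_H$ over these iterations is at most $1$. It reaches $20$ with probability at most $0.05$. The total failure probability is thus at most $0.07$. ∎

### 4.3 Pure Privacy and Small Budgets

The next result uses the folklore conversion from approximate to pure privacy on a finite output set.

**Corollary 4.4.** If $n$ exceeds a fixed polynomial in $d$, $1/\varepsilon$ and $1/\epsilon_H$, an $\varepsilon$-DP algorithm finds an $(\epsilon_H,\epsilon_H)$-2S with probability at least $3/4$ in $\tilde O(d\,\epsilon_H^{-3})$ evaluations.

*Proof.* Run Algorithm 2 with tolerance $\epsilon_H/2$. Its output lies in a ball of radius $O(\epsilon_H^{-2})$. Round it to an $(\epsilon_H/2)$-net $\mathcal W$ of that ball, with $\log|\mathcal W|=O(d\log(2/\epsilon_H))$. By Assumption 2.1, a successful output becomes an $(\epsilon_H,\epsilon_H)$-2S.

Take $\delta=1/(10|\mathcal W|)$ and $\rho=1/(64\log(1/\delta))$. Then $n_0=\tilde O(d\epsilon_H^{-3})$, and the algorithm is $(1/2,\delta)$-DP. With probability $1/10$, replace the output by a uniform point of $\mathcal W$. Every output now has probability at least $\delta$. The likelihood ratio for neighbors is at most $e^{1/2}+1<e$, so the algorithm is $1$-DP.

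Apply it to a random subset of $n_1=100n_0^2$ records. For $n\ge2n_1/\varepsilon$, subsampling makes it $\varepsilon$-DP. Its index list is within total variation distance $0.01$ of an independent uniform list from $[n]$. Indeed, each list has a repetition with probability at most $1/200$, and the two have the same law given no repetition.

Theorem 4.3 thus applies to the full risk $f$, and the success probability is at least $0.9-0.1-0.01$. ∎

A $\sqrt\rho$-DP algorithm is $\rho$-zCDP. Combining our results gives the following.

**Corollary 4.5.** Let $\epsilon_g\in[\epsilon_H,\infty]$, and let $d$ and $\epsilon_H$ be as in Theorem 3.1. Suppose $n$ exceeds a fixed polynomial in $d$, $1/\epsilon_H$ and the inverse privacy parameter. The number of evaluations needed to find an $(\epsilon_g,\epsilon_H)$-2S with probability $3/4$ is
$$\tilde\Theta\big(\epsilon_H^{-3}\min\{\sqrt{d/\rho},\,d\}\big)\ \text{ under }\rho\text{-zCDP},\qquad\tilde\Theta\big(d\,\epsilon_H^{-3}\big)\ \text{ under }\varepsilon\text{-DP}.$$
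For $\rho\ge1/d$, the first statement needs only $n\ge n_0$.

## 5 Conclusion

When curvature is the dominant requirement, the optimal private cost is the iteration count $\epsilon_H^{-3}$ of [11] times $\min\{\sqrt{d/\rho},d\}$ evaluations per iteration, up to logarithms. Line searches, mini-batches, adaptive budgets and secret iterates cannot improve on this in the worst case.

Two cases are not settled here. For $\epsilon_g\ll\epsilon_H$, the lower bound remains valid, but we do not claim that it is tight. Our argument also does not give the factor $\sqrt d$ under $(\varepsilon,\delta)$-DP with $\delta=1/\mathrm{poly}(n)$.

## Appendix A. Brief Review of Differential Privacy

Let $\pi$ and $\pi'$ be the output laws of an algorithm on neighboring datasets. The algorithm is $(\varepsilon,\delta)$-DP if $\pi(E)\le e^\varepsilon\pi'(E)+\delta$ for all such pairs and all events $E$. It is $\varepsilon$-DP, or purely private, if this holds with $\delta=0$. It is $\rho$-zCDP if, for all such pairs and all $\alpha>1$,
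$$D_\alpha(\pi\|\pi'):=\frac1{\alpha-1}\log\mathbb E_{\pi'}\Big(\frac{d\pi}{d\pi'}\Big)^\alpha\le\alpha\rho .$$

We use three facts from [6] and one from [3].

- Adding $\mathcal N(0,s^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.
- An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- Running a $1$-DP algorithm on a random subset of $n_1$ out of $n$ records is $\log(1+(e-1)n_1/n)$-DP.

**Proposition A.1.** If two datasets differ in at most $K$ records, the output laws of a $\rho$-zCDP algorithm satisfy $\pi(E)\le e^{\rho K^2}\sqrt{\pi'(E)}$. Under $\varepsilon$-DP, the same holds with $\varepsilon K$ in place of $\rho K^2$.

*Proof.* Group privacy [6, Proposition 1.9] gives $D_2(\pi\|\pi')\le2\rho K^2$. Now apply the Cauchy–Schwarz inequality. In the pure case, $\pi(E)\le e^{\varepsilon K}\pi'(E)$. ∎

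**Proposition A.2 (Adaptive composition [9]).** Fix two datasets and $\alpha>1$. Suppose that, given the earlier releases, the $k$-th release has divergence $D_\alpha$ at most $a_k$, where $a_k$ is a function of those releases. If $\sum_ka_k\le a$ on every run, the whole sequence has divergence at most $a$.

**Proposition A.3 (cf. [12]).** Let $\pi\propto e^{-V}$ and $\pi'\propto e^{-V'}$ on a Euclidean ball. If $V$ is $\beta$-strongly convex and $V-V'$ is $G$-Lipschitz, then $D_\alpha(\pi\|\pi')\le\alpha G^2/(2\beta)$.

*Proof.* The function $\phi=\log(d\pi/d\pi')$ is $G$-Lipschitz. Concentration for strongly log-concave measures [5] gives
$$\mathbb E_\pi e^{t\phi}\le\exp\big(t\,\mathbb E_\pi\phi+t^2G^2/(2\beta)\big)\qquad(t\in\mathbb R).$$
At $t=-1$ the left side equals $1$, so $\mathbb E_\pi\phi\le G^2/(2\beta)$. Now take $t=\alpha-1$. ∎

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 3.2

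Let $\Gamma$ be a standard Gaussian vector in $(\mathbb R^2)^{\otimes k}$, and set
$$g(y)=\Big\langle\Gamma,\ \bigotimes_{i=1}^k(\cos y_i,\sin y_i)\Big\rangle .$$
This field has three properties that we need.

1. We have $\partial_ig(y)=g(y+\frac\pi2e_i)$. Hence every partial derivative of every order is bounded by $\|g\|_\infty$.
2. We have $\nabla^2g(y)=W(y)-g(y)I$, where $W(y)$ has zero diagonal. For fixed $y$, its entries above the diagonal are independent standard Gaussians, because the corresponding tensors are orthonormal.
3. The covariance of $g$ is $\prod_i\cos(y_i-y_i')=\mathbb E\cos\langle\xi,y-y'\rangle$, with $\xi$ uniform in $\{\pm1\}^k$. For $q\le3$, the $q$-th derivative along a unit vector $u$ therefore has variance $\mathbb E\langle\xi,u\rangle^{2q}\le15$.

Put $\Lambda=60\sqrt{\log k}$ and $\theta=\sqrt k/(40\Lambda)$. Then $R=\Lambda\sqrt k/\theta$ and $N=\lfloor e^{\theta^2/16}\rfloor$. Take $N$ independent copies of $g$. Let $Y$ be the grid on the torus $(\mathbb R/2\pi\mathbb Z)^k$ with $k^5$ points per axis, so $|Y|=e^{5k\log k}$.

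We claim that, with probability tending to one as $k\to\infty$, the following hold at every point of $Y$:

(i) every copy has $\|\nabla^qg\|\le\Lambda\sqrt k/2$ for $0\le q\le3$;

(ii) every copy has $\|W\|_F\ge0.9k$;

(iii) at most $R^2$ copies have $g\ge\theta/2$.

For (i), take a $\frac16$-net of the unit sphere with at most $13^k$ points. The norm of a symmetric $q$-linear form $T$ with $q\le3$ is at most twice the maximum of $|T[u,\dots,u]|$ over the net. Each directional derivative exceeds $\Lambda\sqrt k/4$ in absolute value with probability at most $2e^{-7.5k\log k}$. There are at most $4N|Y|13^k\le e^{6k\log k}$ of them.

For (ii), $\|W\|_F^2$ is twice a chi-squared variable with $k(k-1)/2$ degrees of freedom. Each of the $N|Y|$ possible failures has probability $e^{-\Omega(k^2)}$.

For (iii), the failure probability at one grid point is at most $(Ne^{-\theta^2/8})^{R^2}\le e^{-225k\log k}$. This proves the claim.

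Fix copies satisfying (i)–(iii). Every $y$ is within $\ell_1$-distance $\pi k^{-4}$ of the grid. Property 1 gives $\|g\|_\infty\le\Lambda\sqrt k/2+\pi k^{-4}\|g\|_\infty$, so $\|g\|_\infty\le\Lambda\sqrt k$. Moving to the nearest grid point therefore changes $\nabla^qg$, for $q\le3$, by at most
$$k^{3/2}\cdot\pi k^{-4}\cdot\Lambda\sqrt k\le1$$
in Frobenius norm. Consequently, at every $y$ we have $\|\nabla^qg\|\le\Lambda\sqrt k$ and $\|W\|_F^2\ge k^2/2$, and at most $R^2$ copies have $g\ge\theta$. The functions $\psi=g/\theta$ thus satisfy (a) and (b).

For (c), note that $\operatorname{tr}W=0$ and $\|W\|\le2\Lambda\sqrt k$. The positive eigenvalues of $W$ therefore sum to
$$\tfrac12\sum_i|\lambda_i(W)|\ \ge\ \frac{\|W\|_F^2}{2\|W\|}\ \ge\ \frac{k^{3/2}}{8\Lambda}.$$
The largest is at most $2\Lambda\sqrt k$. For large $k$, the second largest is then at least $\sqrt k/(10\Lambda)=4\theta$. Hence the second largest eigenvalue of $\nabla^2\psi=W/\theta-\psi I$ is at least $4-\psi$. ∎

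### B.2 Proof of Lemma 3.3

We first show by induction that
$$-5(j+1)2^jR\le F_j\le0.\tag{5}$$
This is clear for $j=0$. If it holds for $j-1$, then $U,V\in[-D_j,0]$. Thus $0\ge F_j\ge-2D_j-2^{j+1}\ge-5(j+1)2^jR$. We also obtain $V-D_j\le U$.

**(a)** Unroll (1). Each factor $x_s+R$ occurs in exactly one term, which we call $p_s$, and no term has two such factors. All other dependence on $x$ is through $\sigma$ and $\tau$.

The multiplier $W_s$ is a product of factors $\sigma(x_i)$ or $1-\sigma(x_i)$, in distinct coordinates of level at least $j(s)-1$. The links of $a$, of $a'$, and of the first coordinate of $z$ contain $\sigma(y_*)$, $\sigma(z_*)$ and $\sigma(a)$, respectively. Every other link with $s\ge2$ contains $\sigma(x_{s-1})$ by induction.

**(b)** A product of factors $\sigma$ or $1-\sigma$ in distinct coordinates has $O(1)$ partial derivatives up to order three. This is because at most three factors are differentiated, and the others lie in $[0,1]$. The bounds for $p_s$ follow, and (5) bounds the value of $F$.

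Now consider a derivative of $F$ whose lowest level is $i$. Choose a differentiated coordinate of that level. It belongs to a copy of $F_i$, whose variables we denote by $x'$. If $i<J$, unrolling (1) down to this copy gives
$$F=W\cdot\big(F_i(x')-2^{i+1}\sigma(x'_*)(x_{s'}+R)\big)+\text{terms independent of }x'.$$
Here $s'$ is the coordinate following $x'$, and $W$ is a product of the kind just described. If $i=J$, we simply have $F=F_i(x')$.

In both cases $F_i$ is differentiated only in its coordinates of level $i$. By (1) and (5), its value and these derivatives are $O((i+1)R2^i)$. The product rule gives the claim.

**(c)** We prove the statement for each $F_j$ by induction. It is immediate for $F_0$. For $j\ge1$, assume $a'\le3$ and consider three cases.

*Case $2\le a\le3$.* Since $V-D_j\le U$,
$$\partial_aF_j=\sigma'(a)(V-D_j-U)-2^j(1-\sigma(a))\sigma(y_*)-2^j\tau'(a)\le-2^j .$$
The coordinate $a$ is alone in its block, so we choose it.

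*Case $a<2$.* Near $x$ we have
$$F_j=F_{j-1}(y)-2^j\sigma(y_*)(a+R)-2^j\tau(a).$$
If $y_*>3$, then $\partial_aF_j\le-2^j$, and we choose $a$. Otherwise choose the coordinate $s$ of $y$ supplied by induction.

The added terms involve only $a$ and $y_*$, and $y_*$ is the only coordinate of $y$ in its block. If $s\ne y_*$, they do not involve the block of $s$. If $s=y_*$, they can only decrease $\partial_sF_j$.

*Case $a>3$.* Near $x$ we have
$$F_j=F_{j-1}(z)-2^j\sigma(z_*)(a'+R)-D_j-2^j\tau(a).$$
If $z_*>3$, then $\partial_{a'}F_j=-2^j$, and we choose $a'$. Otherwise apply induction to $z$ as in the previous case. ∎

### B.3 Proof of Lemma 4.1

**(a)** By Weyl's inequality, the two matrices $A$ differ by at most $8\Delta/h$, and both are positive semidefinite. Given $p_{s-1}$, the two potentials are therefore $\beta$-strongly convex. Their difference is $(24\beta\Delta/h)$-Lipschitz on the ball of radius $3$. Proposition A.3 bounds the divergence of one step by $288\,\alpha\beta\Delta^2/h^2$. There are at most $3\iota$ steps, and we apply Proposition A.2.

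**(b)** Let $B=(I+A)^{-1}$. Without the restriction to the ball and the stopping rule, the iteration is
$$p_s=2Bp_{s-1}+\beta^{-1/2}B^{1/2}\xi_s,\qquad\xi_s\sim\mathcal N(0,I).\tag{6}$$
A chi-squared variable with $d$ degrees of freedom exceeds $3\beta/4$ with probability at most $e^{-\iota}$. So whenever $\|p_{s-1}\|<1$, the point (6) lies in the ball of radius $3$ except with probability $e^{-\iota}$. Implementing each step by rejection sampling, we couple the algorithm with (6) except with probability $3\iota e^{-\iota}$.

In an eigenbasis of $A$, the coordinates of $p_s$ in (6) are independent centered Gaussians. The coordinate with eigenvalue $\lambda$ has variance
$$\frac1{\beta(1+\lambda)}\sum_{i=0}^{s-1}\Big(\frac2{1+\lambda}\Big)^{2i}.$$
For $\lambda\ge3$, this is at most $4/(3\beta\lambda)$. The contribution of these coordinates to $p_s^\top Ap_s$ is thus stochastically dominated by $\frac4{3\beta}\chi_d^2$. Except with probability $3\iota e^{-\iota}$, we get
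$$p_s^\top Ap_s\le3\|p_s\|^2+1\qquad\text{for all }s\le3\iota .$$

The matrix $A$ has an eigenvalue $0$. At $s=3\iota$, the corresponding coordinate has variance at least $4^{3\iota-1}/\beta$. Hence $\Pr(\|p_{3\iota}\|<1)\le2\sqrt\beta\,8^{-\iota}\le e^{-\iota}$.

Outside these events, the algorithm stops at some $p_s$ with $\|p_s\|\ge1$. The returned unit vector then satisfies $p^\top Ap\le4$, that is, $p^\top\hat Hp\le\lambda_{\min}(\hat H)+h$. ∎
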